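\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tos}{\rightrightarrows}
\newcommand{\G}{\mathrm{G}}
\DeclareMathOperator{\res}{res}

\newtheorem{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}[section]

\begin{document}

\title{A Direct Proof of the Iteration-Complexity of an Inexact\\ Spingarn's Partial Inverse Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the pointwise and ergodic iteration-complexity bounds of Costa Lima and Marques Alves for their inexact version of Spingarn's partial inverse method. The hypotheses and all constants are unchanged. Once a solution is placed at the origin, the error criterion of the method becomes a descent inequality. A nonnegative term of this inequality, which is usually discarded, controls the ergodic enlargement parameter. The proof uses neither the partial inverse operator nor the complexity theorems for the hybrid proximal extragradient method.
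\end{abstract}

\section{Introduction}
\label{sec:int}

In~\cite{spi}, J. E. Spingarn considered a maximal monotone operator $T$ and a closed subspace $V$, and asked for $x\in V$ and $u\in V^\perp$ with $u\in T(x)$. He associated to these data a second maximal monotone operator, the partial inverse $T_V$, and computed a zero of it by the proximal point method~\cite{roc}. Burachik, Sagastiz\'abal and Scheimberg~\cite{bss} allowed relative errors in this scheme. With a different relative error criterion, Costa Lima and Marques Alves~\cite{cla} obtained an instance of the hybrid proximal extragradient (HPE) method of Solodov and Svaiter~\cite{ss}. Their main result, \cite[Theorem 3.1]{cla}, bounds the residual by $\mathcal O(1/\sqrt k)$ at one of the first $k$ iterates and by $\mathcal O(1/k)$ at their mean. It is deduced from the complexity analysis of the HPE method by Monteiro and Svaiter~\cite{ms}. That analysis has since been adapted to relaxed~\cite{ams}, non-Euclidean~\cite{gmm} and inertial~\cite{am} iterations. Pent\'on Machado~\cite{pm} obtained the complexity of Spingarn's method for the sum of two operators through projective splitting. Partial inverses and their enlargements also appear in recent work on inexact progressive decoupling~\cite{blp}.

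In this paper, we prove \cite[Theorem 3.1]{cla} from the definitions. Each iteration of the method produces a triple $(\tilde x,u,\varepsilon)$ with $u\in T^\varepsilon(\tilde x)$. We move a solution to the origin and follow the \emph{gap}
\[
 g=\varepsilon+\inner{\tilde x}{u}\geq 0
\]
in place of $\varepsilon$. The gap is unchanged when the $V^\perp$-components of $\tilde x$ and $u$ are exchanged, so there is no need to leave the operator $T$. The gap of the ergodic triple is the arithmetic mean of the gaps, and their sum already occurs in the descent inequality. Hence a single inequality gives both the pointwise and the ergodic bounds.

\vspace{0.5cm}
\noindent
{\bf Contents.} Subsection~\ref{sec:gn} fixes the notation. Subsection~\ref{sec:hpe} compares our argument with the existing ones and says which ideas are borrowed. Section~\ref{sec:pi} states the method and its complexity, and Subsection~\ref{sec:proof} contains the proof.

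\section{Background and Notation}
\label{sec:bm}

Of the two subsections below, only the first is used in the proof.

\subsection{Definitions and Elementary Identities}
\label{sec:gn}

Let $\HH$ be a real Hilbert space. An operator $T:\HH\tos\HH$, with graph $\G(T)=\{(x,u):u\in T(x)\}$, is \emph{monotone} if $\inner{x-x'}{u-u'}\geq0$ for all $(x,u),(x',u')\in\G(T)$. It is \emph{maximal monotone} if, moreover, no pair can be added to its graph without destroying monotonicity. For $\varepsilon\geq0$, its \emph{$\varepsilon$-enlargement}~\cite{bis} is given by
\begin{align}
\label{eq:enl}
 u\in T^\varepsilon(x)\iff \varepsilon+\inner{x-x'}{u-u'}\geq0\quad\forall (x',u')\in\G(T).
\end{align}
Let $V\subseteq\HH$ be a closed subspace, and let $P_V$ and $P_{V^\perp}$ be the orthogonal projectors onto $V$ and $V^\perp$. The \emph{residual} of a pair $(x,u)$ is
\[
 \res(x,u):=\sqrt{\norm{x-P_V(x)}^2+\norm{u-P_{V^\perp}(u)}^2}.
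\]
If $z=P_V(x)+P_{V^\perp}(u)$ and $v=P_V(u)+P_{V^\perp}(x)$, then splitting each vector along $\HH=V\oplus V^\perp$ gives
\begin{align}
\label{eq:swap}
 z+v=x+u,\qquad \inner{z}{v}=\inner{x}{u},\qquad \norm{v}=\res(x,u).
\end{align}

\subsection{On the Proof by the Hybrid Proximal Extragradient Method}
\label{sec:hpe}

The proof in~\cite{cla}, together with the results it cites, has five components:
\begin{itemize}
\item[(i)] the construction of $T_V$, its maximal monotonicity and the description of its zeros~\cite{spi};
\item[(ii)] the formula $(T_V)^\varepsilon=(T^\varepsilon)_V$ of \cite[Lemma 3.1]{bss}, by which the iterates are carried to the HPE method and the conclusions are carried back;
\item[(iii)] the descent inequality of~\cite{ss} at a solution, which is summed to obtain the pointwise bounds~\cite{ms};
\item[(iv)] the transportation formula \cite[Theorem 2.3]{bssv}, which gives the ergodic inclusion;
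\item[(v)] a second summed inequality, taken at the ergodic mean instead of at a solution, from which the ergodic enlargement parameter $\varepsilon_k^a$ is bounded by estimating the mean and maximizing a scalar quadratic \cite[Section 4]{ms}.
\end{itemize}
The shortest treatment of (v) that we know is in the proof of \cite[Theorem 3.4]{gmm}. It also sums at the ergodic mean, and it avoids the maximization by dropping a term. This loses the constant: in the exact Euclidean case it gives $9/2$, where Theorem~\ref{th:main} requires $2$.

Our proof omits (i) and (ii), and it needs neither the second summation nor the maximization in (v). We keep the gaps in (iii), and we evaluate the identity behind (iv) at the solution. Together with a norm bound on the mean, this yields the exact constant in the single line \eqref{eq:last}.

The individual computations have known sources. The identities \eqref{eq:swap} underlie Spingarn's construction. The expansion leading to \eqref{eq:descent} is that of Solodov and Svaiter~\cite{ss}; see \cite[Lemma 3.6(b)]{gmm} for a version at an arbitrary reference point. The pointwise bounds and the bound on the ergodic residual are read off from it as in~\cite{ms}. Identity \eqref{eq:mean} is the calculation behind the transportation formula~\cite{bssv}. The change of variable from $\varepsilon$ to $\varepsilon+\inner{x}{u}$ is the one by which Burachik and Svaiter~\cite{bs} relate enlargements to convex functions. Our contribution is the shorter route through these computations, all of which are carried out here.

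\section{The Inexact Partial Inverse Method and Its Complexity}
\label{sec:pi}

Let $T:\HH\tos\HH$ be maximal monotone and let $V\subseteq\HH$ be a closed subspace. The problem is to find $x,u\in\HH$ with
\begin{align}
\label{eq:prob}
 x\in V,\qquad u\in V^\perp,\qquad u\in T(x).
\end{align}
We suppose that it has a solution, and put
\[
 \mathcal S^*(V,T):=\{x+u\;:\;(x,u)\text{ satisfies \eqref{eq:prob}}\}.
\]
For tolerances $\rho,\epsilon>0$, a triple $(x,u,\varepsilon)$ with $\varepsilon>0$ is an \emph{approximate solution} if
\begin{align}
\label{eq:tc}
 u\in T^\varepsilon(x),\qquad \max\{\norm{x-P_V(x)},\norm{u-P_{V^\perp}(u)}\}\leq\rho,\qquad \varepsilon\leq\epsilon.
\end{align}
The following is \cite[Algorithm 2]{cla}.

\bigskip
\noindent
\fbox{\begin{minipage}{0.97\linewidth}
\begin{algorithm}
\label{alg}
{\bf The inexact partial inverse method for (\ref{eq:prob})}
\end{algorithm}
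\begin{itemize}
\item[(0)] Choose $x_0\in\HH$ and $\sigma\in[0,1[$. For $k=1,2,\dots$, perform steps 1 and 2.
\item[(1)] Find $\tilde x_k,u_k\in\HH$ and $\varepsilon_k\geq0$ with
\begin{align}
\label{eq:step1}
 u_k\in T^{\varepsilon_k}(\tilde x_k),\quad
 \norm{u_k+\tilde x_k-x_{k-1}}^2+2\varepsilon_k\leq\sigma^2\norm{P_V(\tilde x_k)+P_{V^\perp}(u_k)-x_{k-1}}^2.
\end{align}
\item[(2)] Put
\begin{align}
\label{eq:step2}
 x_k=x_{k-1}-\left[P_V(u_k)+P_{V^\perp}(\tilde x_k)\right].
\end{align}
\end{itemize}
\end{minipage}}
\bigskip

\noindent
\emph{Remarks.} 1) The case $\sigma=0$ is Spingarn's original method. 2) The case $V=\HH$ is the HPE method with unit stepsizes, so the proof below covers that method as well.

\medskip
The \emph{ergodic} sequences of Algorithm~\ref{alg} are
\begin{align}
\label{eq:erg}
 \tilde x_k^a:=\frac1k\sum_{\ell=1}^k\tilde x_\ell,\qquad
 u_k^a:=\frac1k\sum_{\ell=1}^k u_\ell,\qquad
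 \varepsilon_k^a:=\frac1k\sum_{\ell=1}^k\big[\varepsilon_\ell+\inner{\tilde x_\ell-\tilde x_k^a}{u_\ell-u_k^a}\big].
\end{align}
We now state the main theorem, which is proved in Subsection~\ref{sec:proof}.

\begin{theorem}[{\cite[Theorem 3.1]{cla}}]
\label{th:main}
Consider any run of \emph{Algorithm~\ref{alg}}, and let $d_{0,V}$ be the distance from $x_0$ to $\mathcal S^*(V,T)$. For every $k\geq1$:
\begin{itemize}
\item[\emph{(a)}] there is $j\in\{1,\dots,k\}$ such that
\[
 u_j\in T^{\varepsilon_j}(\tilde x_j),\qquad
 \res(\tilde x_j,u_j)\leq\frac{d_{0,V}}{\sqrt k}\sqrt{\frac{1+\sigma}{1-\sigma}},\qquad
 \varepsilon_j\leq\frac{\sigma^2d_{0,V}^{\,2}}{2(1-\sigma^2)k}\,;
\]
\item[\emph{(b)}] the ergodic triple \eqref{eq:erg} satisfies
\[
 u_k^a\in T^{\varepsilon_k^a}(\tilde x_k^a),\qquad
 \res(\tilde x_k^a,u_k^a)\leq\frac{2d_{0,V}}{k},\qquad
 0\leq\varepsilon_k^a\leq\frac{2(1+\sigma/\sqrt{1-\sigma^2})\,d_{0,V}^{\,2}}{k}\,.
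\]
\end{itemize}
\end{theorem}

The iteration count of \cite[Theorem 3.2]{cla} follows at once.

\begin{theorem}[Iteration-complexity]
\label{th:ic}
\emph{Algorithm~\ref{alg}} yields an approximate solution in the sense of \eqref{eq:tc} at every iteration $k\geq1$ with
\[
 k\geq\max\left\{\frac{2d_{0,V}}{\rho},\ \frac{2(1+\sigma/\sqrt{1-\sigma^2})\,d_{0,V}^{\,2}}{\epsilon}\right\}.
\]
\end{theorem}
\begin{proof}
By \eqref{eq:enl}, $T^\varepsilon(x)$ grows with $\varepsilon$. Hence Theorem~\ref{th:main}(b) shows that $(\tilde x_k^a,u_k^a,\epsilon)$ satisfies \eqref{eq:tc}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}
\label{sec:proof}

Put $z_\ell:=P_V(\tilde x_\ell)+P_{V^\perp}(u_\ell)$ and $r_\ell:=\norm{z_\ell-x_{\ell-1}}$, and let $j$ minimize $r_\ell$ over $1\leq\ell\leq k$. Fix any solution $(x^*,u^*)$ of \eqref{eq:prob}. It suffices to prove the bounds with $d:=\norm{x_0-x^*-u^*}$ in place of $d_{0,V}$. Indeed, $j$ does not depend on the solution, so we may then take the infimum over all solutions.

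Subtract $x^*$ from every $\tilde x_\ell$, $u^*$ from every $u_\ell$ and $x^*+u^*$ from every $x_\ell$, and replace $T$ by $T(\cdot+x^*)-u^*$. Since $x^*\in V$ and $u^*\in V^\perp$, this preserves \eqref{eq:step1} and \eqref{eq:step2}. It also leaves unchanged the numbers $r_\ell$ and $\varepsilon_k^a$, the residuals, and the inclusions to be proved. We may therefore assume that
\[
 0\in T(0),\qquad d=\norm{x_0}.
\]
Taking $(x',u')=(0,0)$ in \eqref{eq:enl}, we see that $g_\ell:=\varepsilon_\ell+\inner{\tilde x_\ell}{u_\ell}\geq0$.

\medskip
\noindent
\emph{The descent inequality.} By \eqref{eq:step2}, the identities \eqref{eq:swap} hold for $(x,u)=(\tilde x_\ell,u_\ell)$ with $z=z_\ell$ and $v=x_{\ell-1}-x_\ell$. The first of them turns the inequality in \eqref{eq:step1} into
\begin{align}
\label{eq:err}
 \norm{z_\ell-x_\ell}^2+2\varepsilon_\ell\leq\sigma^2r_\ell^2.
\end{align}
Expanding the squares and using the second, we get
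\[
 \norm{z_\ell-x_\ell}^2=r_\ell^2+\norm{x_\ell}^2-\norm{x_{\ell-1}}^2+2\inner{\tilde x_\ell}{u_\ell}.
\]
Substitute this into \eqref{eq:err} and sum over $\ell$:
\begin{align}
\label{eq:descent}
 \norm{x_n}^2+2\sum_{\ell=1}^n g_\ell+(1-\sigma^2)\sum_{\ell=1}^n r_\ell^2\leq d^2\qquad\forall n\geq1.
\end{align}
Every term on the left is nonnegative.

\medskip
\noindent
\emph{Item (a).} The inclusion is part of \eqref{eq:step1}. By \eqref{eq:swap} and \eqref{eq:err},
\[
 \res(\tilde x_j,u_j)=\norm{x_{j-1}-x_j}\leq r_j+\norm{z_j-x_j}\leq(1+\sigma)r_j,\qquad 2\varepsilon_j\leq\sigma^2r_j^2.
\]
Both bounds follow, because \eqref{eq:descent} gives $(1-\sigma^2)k\,r_j^2\leq d^2$.

\medskip
\noindent
\emph{Item (b).} The vectors $\tilde x_\ell-\tilde x_k^a$ sum to zero, and so do the vectors $u_\ell-u_k^a$. Hence, for all $x',u'\in\HH$,
\begin{align}
\label{eq:mean}
 \varepsilon_k^a+\inner{\tilde x_k^a-x'}{u_k^a-u'}
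 =\frac1k\sum_{\ell=1}^k\big[\varepsilon_\ell+\inner{\tilde x_\ell-x'}{u_\ell-u'}\big].
\end{align}
By \eqref{eq:enl}, the right-hand side is nonnegative for $(x',u')\in\G(T)$. If $\varepsilon_k^a<0$, the inner product on the left is therefore positive on $\G(T)$. Maximality then puts $(\tilde x_k^a,u_k^a)$ in $\G(T)$, which is absurd since the product vanishes at that pair. Thus $\varepsilon_k^a\geq0$, and \eqref{eq:mean} shows that $u_k^a\in T^{\varepsilon_k^a}(\tilde x_k^a)$.

By linearity, \eqref{eq:swap} holds for $(x,u)=(\tilde x_k^a,u_k^a)$ with $z=z_k^a:=\frac1k\sum_{\ell=1}^k z_\ell$ and $v=(x_0-x_k)/k$. Let $t:=\norm{x_k}$, so that $t\leq d$ by \eqref{eq:descent}. Then
\[
 k\res(\tilde x_k^a,u_k^a)=\norm{x_0-x_k}\leq d+t\leq2d.
\]
Moreover, \eqref{eq:err} and \eqref{eq:descent} give, for every $\ell$,
\[
 \norm{z_\ell}\leq\norm{x_\ell}+\sigma r_\ell\leq R:=\left(1+\frac{\sigma}{\sqrt{1-\sigma^2}}\right)d,
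\]
so $\norm{z_k^a}\leq R$. Finally, take $(x',u')=(0,0)$ in \eqref{eq:mean}. Using \eqref{eq:swap}, then \eqref{eq:descent}, and then $t\leq d\leq R$, we obtain
\begin{align}
\label{eq:last}
 k\varepsilon_k^a=\sum_{\ell=1}^k g_\ell-\inner{z_k^a}{x_0-x_k}
 \leq\frac{d^2-t^2}{2}+R(d+t)\leq R(d-t)+R(d+t)=2Rd.
\end{align}
This is the last bound in (b). \qed

\bigskip
\noindent
\emph{Remarks.} 1) The maximal monotonicity of $T$ was used only to show that $\varepsilon_k^a\geq0$. In particular, we did not need the solution set to be closed or convex.
2) Line \eqref{eq:last} is valid for every $R\geq\max\{d,\norm{z_k^a}\}$. By \eqref{eq:descent} and the Cauchy--Schwarz inequality, $\frac1k\sum_{\ell=1}^k r_\ell\leq d/\sqrt{(1-\sigma^2)k}$. One may therefore take $R=\big(1+\sigma/\sqrt{(1-\sigma^2)k}\,\big)d$. This recovers, for unit stepsizes, the finer form of the ergodic bound in \cite[Theorem 4.7]{ms}.

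\section{Conclusions}
\label{sec:cr}

The complexity theorem of Costa Lima and Marques Alves follows, with its original constants, from the descent inequality \eqref{eq:descent} and the averaging identity \eqref{eq:mean}, both written for the given operator $T$. In \eqref{eq:descent}, the first term bounds the ergodic residual, the second leads to the bound on $\varepsilon_k^a$, and the third gives the pointwise estimates. The applications to operator splitting and composite optimization in \cite[Section 4]{cla} are derived there from this theorem, and we have not revisited those derivations.

\end{document}
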